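\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf E}
\newcommand{\Ebar}{\overline{\mathsf E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Random features against adaptive adversaries:\\ optimal dynamic regret for online regression in RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online least-squares regression with random features, where the benchmark is a sequence of functions of path length $P_T$ in a reproducing kernel Hilbert space (RKHS). For data fixed in advance, Rokhlin (2025) obtained expected dynamic regret $O(T^{2/3}P_T^{1/3}+\sqrt T\ln T)$ with $O(T\ln T)$ operations per round. We attain the optimal order $\sqrt{T(1+P_T)}$ with $O(\sqrt T\ln^2T)$ operations in that setting, and with $O(T^{3/4}\ln^4T)$ operations when the data react to past predictions and the comparators are chosen in hindsight. The bounds hold for every bounded feature map. We also find, up to absolute constants, the minimax regret of forecasters limited to $m$ random features. The limitation adds $T/m$ to the regret against an oblivious adversary, $T^{4/3}m^{-2/3}$ against an adaptive one, and $T^{5/4}m^{-1/2}$ if the label may also depend on the current prediction, the total being capped at $T$. In particular, an adaptive adversary can force linear regret on any forecaster that draws $O(\sqrt T)$ features.
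\end{abstract}

\section{Introduction}\label{sec:1}
In online regression a forecaster receives an input $x_t$, announces a number $\widehat y_t$, and then learns the label $y_t$ and pays $\frac12(\widehat y_t-y_t)^2$. Its \emph{static regret} is the excess of its total loss over that of the best fixed predictor in a given class. For linear predictors on $\mathbb R^d$ the Vovk-Azoury-Warmuth (VAW) forecaster keeps this excess of order $d\ln T$ \cite{Vovk2001,Azoury2001}.

For non-stationary data one uses \emph{dynamic regret} \cite{Zinkevich2003}, where the comparator moves and the bounds involve its path length $P_T$. The minimax rate for convex losses is $\sqrt{T(1+P_T)}$ \cite{Zhang2018}, with small-loss refinements in the smooth case \cite{Zhao2020}. Unconstrained least squares was treated in \cite{Jacobsen2024} by discounting the VAW forecaster. In low dimension, curvature allows faster rates \cite{Baby2021}. For exp-concave losses and $T\gtrsim d^2$, the minimax rate is now known to be $d+\min\{d^{1/3}T^{1/3}P_T^{2/3},\sqrt{TP_T},T\}$ up to logarithms \cite{Li2026}.

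When the comparators belong to a reproducing kernel Hilbert space (RKHS), the worst-case static regret is of order $\sqrt T$ \cite{Vovk2006}. The dimension-free methods of \cite{Zhang2018,Zhao2020} can be run in a ball of the RKHS, but they store all inputs and need about $t$ exact kernel values in round $t$. Cheaper methods exist under spectral or approximation assumptions on the kernel: see \cite{Jezequel2019} for static regret and \cite{Rokhlin2026} for dynamic regret. Random features \cite{Rahimi2007} require no such assumptions, and were applied to non-stationary problems in \cite{Shen2019,Rokhlin2025}. Our starting point is Rokhlin's H-VAW-D algorithm \cite[Theorem~2]{Rokhlin2025}. It draws $O(\sqrt T)$ features, performs $O(T\ln T)$ operations per round, and has expected dynamic regret
\begin{equation}\label{eq:old}
O\bigl((T\,P_T\,\Delta_{1:T}^2)^{1/3}+\sqrt T\ln T\bigr),
\end{equation}
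where $\Delta_{1:T}^2=O(T)$ is the total squared error of a sequence of hints. The optimality of this bound was left open in \cite{Rokhlin2025}.

The proof of \eqref{eq:old} treats the data and the comparators as independent of the features, so the adversary is \emph{oblivious}. However, predictions disclose information about the features. We therefore also consider an \emph{adaptive} adversary, who sees past predictions, and a \emph{strong} one, who in addition sees $\widehat y_t$ before choosing $y_t$. For deterministic algorithms the three models are equivalent. For random features they turn out to have different minimax rates.

Our first result (Theorem~\ref{th:1}) replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
O\bigl((P_T\,\Delta_{1:T}^2)^{1/2}+\sqrt T\bigr)
\end{equation}
against each of the three adversaries, for every bounded feature map. Against oblivious and adaptive adversaries the cost per round is sublinear in $T$. The algorithm, called H-MD-R (Hierarchical Mirror Descent with Renewal), has three levels.
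\begin{itemize}
\item \emph{Level 1 (features).} Each random feature learns its own weight by one-dimensional mirror descent. Features interact only through the prediction error.
\item \emph{Level 2 (layers).} Features are arranged in layers according to the largest weight they may carry. Layers with larger weights have their features replaced more often. The outputs of all layers are added, and Gaussian noise conceals the contribution of each feature.
\item \emph{Level 3 (aggregation).} Exponential weights combine the hints with Level~2 forecasters that have different step sizes.
\end{itemize}

Our second result (Theorems~\ref{th:2} and~\ref{th:3}) concerns arbitrary forecasters that see the inputs only through $m$ random features. For comparators in the unit ball with path length at most $P$, their minimax regret, in the worst case over feature maps, is
\begin{equation}\label{eq:minimax}
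\Theta\Bigl(\min\bigl\{T,\ \sqrt{T(1+P)}+T\varepsilon(m)\bigr\}\Bigr),
\end{equation}
with absolute constants. The table gives $T\varepsilon(m)$ and, for $P=o(T)$, the order of the total number of features that is necessary and sufficient for regret $O(\sqrt{T(1+P)})$.
\begin{center}
\begin{tabular}{llll}
\toprule
Adversary & Cost of H-MD-R per round & $T\varepsilon(m)$ & Features needed in total\\
\midrule
oblivious & $O(T^{1/2}\ln^2T)$ & $T/m$ & $T^{1/2}(1+P)^{-1/2}$\\
adaptive & $O(T^{3/4}\ln^4T)$ & $T^{4/3}m^{-2/3}$ & $T^{5/4}(1+P)^{-3/4}$\\
strong & $O(T\ln^4T)$ & $T^{5/4}m^{-1/2}$ & $T^{3/2}(1+P)^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

The term $\sqrt{T(1+P)}$ and the oblivious case of \eqref{eq:minimax} rest on familiar arguments. The main contribution is the treatment of the other two adversaries, for which we borrow several ideas. The use of noise to preserve statistical validity under adaptive queries comes from \cite{Dwork2015,Bassily2016}. It was applied to the internal randomness of an algorithm in \cite{Hassidim2020}, and to kernel density queries in \cite{Cherapanamjeri2023}. We use a leave-one-out divergence as in \cite{Feldman2018}, and work with one sample at a time as in \cite{Bu2020}. Stabilizing mirror descent by a composite penalty follows \cite{Jacobsen2022}. Our lower bounds adapt interactive fingerprinting codes \cite{Tardos2008,Hardt2014,Steinke2015}, with the uniform prior used in \cite{Bun2017}.

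Regret differs from query answering in two respects. In the upper bounds we do not show that individual predictions are close to their population values. Instead we reweight the comparator, which only requires the distribution of each feature to be preserved within a factor of two outside a small set. In the lower bounds the forecaster need not be accurate, and it can earn negative regret while it discloses its features. Balancing this gain against its later losses gives the exponent $2/3$.

Section~\ref{sec:2} fixes the setting and analyzes the one-dimensional update. Section~\ref{sec:3} starts with a regret decomposition (Lemma~\ref{lem:2}) and the reweighting argument (Lemma~\ref{lem:3}). It then treats H-MD-R, forecasters with $m$ features, and the lower bounds. Section~\ref{sec:4} lists open questions.

\section{Preliminaries}\label{sec:2}
Let $\mathsf P$ be a probability measure on $\Theta$, let $\phi:\mathcal X\times\Theta\to[-1,1]$ be measurable, and let $\mathcal H$ be the RKHS of the kernel
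\[k(x,x')=\int\phi(x;\theta)\phi(x';\theta)\,\mathsf P(d\theta).\]
By \cite[Lemma~1]{Rokhlin2025} and its proof, there is a linear isometry $f\mapsto\alpha_f$ from $\mathcal H$ into $L^2(\mathsf P)$ such that
\[f(x)=\int\alpha_f(\theta)\phi(x;\theta)\,\mathsf P(d\theta),\qquad x\in\mathcal X.\]
A \emph{feature} is an independent sample from $\mathsf P$. Drawing a feature or a normal variable, evaluating $\phi$, and evaluating an elementary function each count as one operation. We write $\Pi_b$ for the projection of $\mathbb R$ onto $[-b,b]$, and $C$ for absolute constants.

The horizon $T\ge2$ is known. Before predicting in round $t$ the forecaster receives $x_t$ and a hint $\widetilde y_t$. We assume $|y_t|\le1$; general scales are discussed in Remark~\ref{rem:1}. We may also assume $|\widetilde y_t|\le1$, since clipping only improves the hints. For $\mathbf f=(f_1,\dots,f_T)$ in $\mathcal H$ put $\alpha_t=\alpha_{f_t}$ and
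\begin{gather*}
R_T(\mathbf f)=\frac12\sum_{t=1}^T(\widehat y_t-y_t)^2-\frac12\sum_{t=1}^T(f_t(x_t)-y_t)^2,\\
P_T=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_{\mathcal H},\qquad \Delta_{1:T}^2=\sum_{t=1}^T(y_t-\widetilde y_t)^2.
\end{gather*}
Throughout, $\|f_t\|_{\mathcal H}\le R$ for a constant $R$ unknown to the forecaster. The three adversaries are defined as follows.
\begin{itemize}
\item An \emph{oblivious} adversary fixes all $x_t,\widetilde y_t,y_t,f_t$ before the game.
\item An \emph{adaptive} adversary has a random seed $\omega$, independent of the randomness of the forecaster. It chooses $(x_t,\widetilde y_t,y_t)$ as a function of $(\omega,\widehat y_1,\dots,\widehat y_{t-1})$. It chooses $\mathbf f$ after the game, as a function of $(\omega,\widehat y_1,\dots,\widehat y_T)$.
\item A \emph{strong} adversary is an adaptive one whose label $y_t$ may also depend on $\widehat y_t$.
\end{itemize}
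All these functions are measurable, and $\alpha_t(\theta)$ is jointly measurable in the history and $\theta$. The last requirement is harmless. Projecting each $f_t$ onto the span of $k(\cdot,x_1),\dots,k(\cdot,x_T)$ preserves the losses, does not increase the norms or $P_T$, and makes $\alpha_t$ a linear combination of the functions $\phi(x_s;\cdot)$.

For $|y|\le1$ the function $z\mapsto\exp(-(z-y)^2/8)$ is concave on $[-1,1]$. Hence the exponentially weighted average $\widehat y_t$ of $N$ predictions $\widehat y_{t,i}\in[-1,1]$, with learning rate $1/4$, satisfies
\begin{equation}\label{eq:ewa}
\frac12\sum_{t=1}^T(\widehat y_t-y_t)^2\le\min_{i}\frac12\sum_{t=1}^T(\widehat y_{t,i}-y_t)^2+4\ln N
\end{equation}
on every sequence \cite[Section~3.3]{Cesa2006}.

We now describe how a single weight is learned. Let $\rho$ be a positive even convex function on $\mathbb R$, let $B\in(0,\infty]$ and $\eta>0$. Define $\psi$ by $\psi''=1/\rho$ and $\psi(0)=\psi'(0)=0$, and put $D(u,w)=\psi(u)-\psi(w)-\psi'(w)(u-w)$. Given numbers $h_t,g_t$ with $|h_t|\le|g_t|\le2$, set $w_1=0$ and
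\begin{equation}\label{eq:md}
w_{t+1}=\arg\min_{|w|\le B}\Bigl\{h_tw+2\eta c_t\rho(w)+\frac1\eta D(w,w_t)\Bigr\}.
\end{equation}
Two versions are needed, and each takes $O(1)$ operations.
\begin{itemize}
\item The \emph{quadratic rule} has $\rho(w)=(1+|w|)^2$, $B=\infty$ and $c_t=4$. Here $\psi'(w)=w/(1+|w|)$, and \eqref{eq:md} reduces to a quadratic equation. The optimality condition gives $16\eta^2|w_{t+1}|\le1+2\eta$, so the weights are bounded.
\item The \emph{entropic rule} has $\rho(w)=\beta+|w|$ with $\beta>0$, $B<\infty$, $c_t=g_t^2$ and $\eta\le1/4$. Here $\psi'(w)=\sgn(w)\ln(1+|w|/\beta)$. To obtain $\psi'(w_{t+1})$, soft-threshold $\psi'(w_t)-\eta h_t$ at level $2\eta^2c_t$ and apply $\Pi_{\psi'(B)}$.
\end{itemize}

\begin{lemma}\label{lem:1}
Let $u_1,\dots,u_n$ be real numbers with $|u_t|\le B$, and put $V(u)=|u_n|+\sum_{t<n}|u_{t+1}-u_t|$. The quadratic rule satisfies
\begin{equation}\label{eq:quad}
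\sum_{t=1}^nh_t(w_t-u_t)\le\frac{V(u)}\eta+16\eta\sum_{t=1}^n(1+u_t^2)-4\eta\sum_{t=1}^nw_t^2,
\end{equation}
and the entropic rule satisfies
\begin{equation}\label{eq:ent}
\sum_{t=1}^nh_t(w_t-u_t)\le\frac{\ln(1+B/\beta)}\eta V(u)+2\eta\sum_{t=1}^ng_t^2(\beta+|u_t|).
\end{equation}
\end{lemma}
\begin{proof}
The optimality condition in \eqref{eq:md} gives
\[h_t(w_{t+1}-u_t)+2\eta c_t\bigl(\rho(w_{t+1})-\rho(u_t)\bigr)\le\frac{D(u_t,w_t)-D(u_t,w_{t+1})-D(w_{t+1},w_t)}\eta.\]
Put $\rho_t^*=\max\{\rho(w_t),\rho(w_{t+1})\}$. By convexity of $\rho$, we have $\psi''\ge1/\rho_t^*$ between $w_t$ and $w_{t+1}$. Since $h_t^2\le c_t$,
\[h_t(w_t-w_{t+1})-\frac1\eta D(w_{t+1},w_t)\le h_t(w_t-w_{t+1})-\frac{(w_t-w_{t+1})^2}{2\eta\rho_t^*}\le\frac\eta2c_t\rho_t^*.\]
Let $\Lambda=\sup_{|w|\le B}|\psi'(w)|$. The identity $D(u,w)=\psi(u)-u\psi'(w)+D(0,w)$ and summation by parts give
\[\sum_{t=1}^n\bigl(D(u_t,w_t)-D(u_t,w_{t+1})\bigr)=\sum_{t=1}^nu_t\bigl(\psi'(w_{t+1})-\psi'(w_t)\bigr)-D(0,w_{n+1})\le\Lambda V(u).\]
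Therefore
\[\sum_{t=1}^nh_t(w_t-u_t)\le\frac\Lambda\eta V(u)+2\eta\sum_{t=1}^nc_t\rho(u_t)+\eta\sum_{t=1}^nc_t\Bigl(\frac{\rho_t^*}2-2\rho(w_{t+1})\Bigr).\]

For the quadratic rule, $\Lambda=1$ and $\rho(u)\le2(1+u^2)$. As $w_1$ minimizes $\rho$, we have $\sum_t\rho(w_t)\le\sum_t\rho(w_{t+1})$, and so $\sum_t\rho^*_t\le2\sum_t\rho(w_{t+1})$. The last term is thus at most $-4\eta\sum_t\rho(w_{t+1})\le-4\eta\sum_tw_t^2$.

For the entropic rule, $\Lambda=\ln(1+B/\beta)$ and $|\psi'(w_{t+1})-\psi'(w_t)|\le2\eta+8\eta^2\le1$. Since $\rho=\beta e^{|\psi'|}$, we get $\rho_t^*\le e\rho(w_{t+1})$, and the last term is nonpositive.
\end{proof}

\section{Main results}\label{sec:3}
All our base algorithms have the following form. A \emph{pool} is a set of features together with a time interval and one of the two rules above. The sizes, intervals and rules of the pools are deterministic, and all features are independent. For a feature $\theta_j$, let $m_j$ be the size and $I_j$ the interval of its pool. A \emph{pool forecaster} with noise level $\sigma\ge0$ computes
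\[z_t=\sum_j\frac{w_{t,j}}{m_j}\phi(x_t;\theta_j)+\sigma\xi_t,\qquad\widehat y_t=\Pi_1(z_t),\qquad g_t=\widehat y_t-y_t,\]
where the $\xi_t$ are independent standard normal variables. The weight $w_{t,j}$ is zero for $t\notin I_j$. On $I_j$ it starts from zero and follows the rule of its pool, with inputs $g_t$ and $h_{t,j}=g_t\phi(x_t;\theta_j)$.

The first lemma reduces the regret to the quantities bounded in Lemma~\ref{lem:1}. Its oblivious part uses the variance argument of \cite[Lemma~2]{Rokhlin2025}.

\begin{lemma}\label{lem:2}
Let $u_{t,j}$ be square integrable random variables that vanish for $t\notin I_j$. Put
\[v_t=\sum_j\frac{u_{t,j}}{m_j}\phi(x_t;\theta_j),\qquad G=\sum_j\frac1{m_j}\sum_{t\in I_j}h_{t,j}(w_{t,j}-u_{t,j}).\]
If the adversary is oblivious and $\sigma=0$, then
\begin{equation}\label{eq:dec-obl}
\E R_T(\mathbf f)\le\E G+\sum_{t=1}^T\Bigl(\frac12\Var v_t+2|f_t(x_t)-\E v_t|\Bigr).
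\end{equation}
Against the other two adversaries,
\begin{equation}\label{eq:dec-ad}
\E R_T(\mathbf f)\le\E G+T\nu(\sigma)+\E\sum_{t=1}^Tg_t(v_t-f_t(x_t)),
\end{equation}
where $\nu(\sigma)=\sigma^2$ in the adaptive case and $\nu(\sigma)=2\sigma$ in the strong case.
\end{lemma}
\begin{proof}
Since $|y_t|\le1$, we have $g_t(z_t-\widehat y_t)\ge0$. By convexity, for every real $v$,
\[\tfrac12(\widehat y_t-y_t)^2-\tfrac12(v-y_t)^2\le g_t(\widehat y_t-v)\le g_t(z_t-v).\]
Moreover, $\sum_tg_t(z_t-v_t)=G+\sigma\sum_tg_t\xi_t$. For \eqref{eq:dec-obl} take $v=v_t+f_t(x_t)-\E v_t$, and use $|g_t|\le2$ and $\E(v-y_t)^2=(f_t(x_t)-y_t)^2+\Var v_t$.

For \eqref{eq:dec-ad} take $v=f_t(x_t)$. We always have $\E g_t\xi_t\le2$. In the adaptive case, condition on $\omega$, the features and $\xi_1,\dots,\xi_{t-1}$. This fixes $y_t$, so $g_t$ is a $\sigma$-Lipschitz function of $\xi_t$, and $\E g_t\xi_t=\E(g_t(\xi_t)-g_t(0))\xi_t\le\sigma$.
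\end{proof}

Against an oblivious adversary the natural choice is $u_{t,j}=\alpha_t(\theta_j)$. Against the other two it is biased, because $\theta_j$ need not have law $\mathsf P$ given the history. We correct the bias by a bounded multiplier, which appears only in the analysis. Let $Z=(\omega,z_1,\dots,z_T)$. This vector determines the data, the $g_t$ and the comparators. For a measurable function $F(Z,\theta)$ write
\[\Ebar F=\E\int F(Z,\theta)\,\mathsf P(d\theta).\]

\begin{lemma}\label{lem:3}
Let a pool forecaster with $\sigma>0$ play against an adaptive or strong adversary. For each feature $\theta_j$ there are a random variable $r_j\in[0,2]$ and a number $\delta_j\ge0$ with the following properties.
\begin{itemize}
\item[(i)] If $F\ge0$, then $\E[r_jF(Z,\theta_j)]\le\Ebar F$.
\item[(ii)] If $\Ebar F^2<\infty$, then $\bigl|\E[r_jF(Z,\theta_j)]-\Ebar F\bigr|\le(\delta_j\Ebar F^2)^{1/2}$. If $F$ is bounded, the left side is also at most $\delta_j\sup|F|$.
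\item[(iii)] $\delta_j\le(m_j\sigma)^{-2}\,\E\sum_tw_{t,j}^2$.
\item[(iv)] If the weight bound $B$ of the pool satisfies $|I_j|B^2\le\kappa(m_j\sigma)^2$ with $\kappa\le1/16$, then $\delta_j\le e^{-1/(32\kappa)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) \emph{The multiplier.} Let $U$ consist of $Z$ and all features other than $\theta_j$. Let $q_t(\theta)$ be the value of $w_{t,j}\phi(x_t;\theta_j)/m_j$ computed from $(\omega,z_1,\dots,z_{t-1})$ with $\theta$ in place of $\theta_j$. Denote by $\mathsf M_\theta$ the law of $U$ given $\theta_j=\theta$. Under $\mathsf M_\theta$, given $\omega$, the other features and $z_1,\dots,z_{t-1}$, the variable $z_t$ is normal with variance $\sigma^2$ and mean $a_t+q_t(\theta)$. Here $a_t$ is a function of the conditioning variables that does not involve $\theta$. In particular, the laws $\mathsf M_\theta$ are mutually equivalent. Put
\[\overline{\mathsf M}=\int\mathsf M_\theta\,\mathsf P(d\theta),\qquad\mathsf Q(d\theta,dU)=\mathsf P(d\theta)\mathsf M_\theta(dU),\qquad\mathsf Q'=\mathsf P\otimes\overline{\mathsf M}.\]
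Then $\mathsf Q$ is the law of $(\theta_j,U)$, and $\Ebar F=\int F\,d\mathsf Q'$. Define $r_j=\min\{2,d\mathsf Q'/d\mathsf Q\}$, evaluated at $(\theta_j,U)$. The measure $\mathsf Q'-r_j\mathsf Q=(\mathsf Q'-2\mathsf Q)_+$ lies between $0$ and $\mathsf Q'$. Let $\delta_j$ be its mass. Assertion (i) follows, and so does (ii), by the Cauchy-Schwarz inequality.

(2) \emph{Proof of (iii).} For $s\ge0$ we have $(1-2s)_+\le2(1-\sqrt s)^2\le2(s\ln s-s+1)$. Substituting $s=d\mathsf Q/d\mathsf Q'$ and integrating with respect to $\mathsf Q'$ gives $\delta_j\le2\KL(\mathsf Q\|\mathsf Q')$. Define $\mathsf M_\circ$ in the same way as $\mathsf M_\theta$, but with conditional means $a_t$. By the chain rule for relative entropy,
\[\KL(\mathsf Q\|\mathsf Q')=\KL(\mathsf Q\|\mathsf P\otimes\mathsf M_\circ)-\KL(\overline{\mathsf M}\|\mathsf M_\circ)\le\frac1{2\sigma^2}\E\sum_{t=1}^Tq_t(\theta_j)^2.\]
It remains to use $|q_t(\theta_j)|\le|w_{t,j}|/m_j$.

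(3) \emph{Proof of (iv).} Fix $\theta,\theta'$ and put $d_t=(q_t(\theta')-q_t(\theta))/\sigma$. These variables are predictable, and $\sum_td_t^2\le4\kappa\le1/4$. Under $\mathsf M_{\theta'}$,
\[\ln\frac{d\mathsf M_{\theta'}}{d\mathsf M_\theta}=\sum_td_t\xi_t+\frac12\sum_td_t^2,\qquad\E\exp\Bigl(\lambda\sum_td_t\xi_t\Bigr)\le e^{2\kappa\lambda^2}.\]
The likelihood ratio exceeds $2$ only if $\sum_td_t\xi_t>\ln2-1/8>1/2$. Markov's inequality with $\lambda=1/(8\kappa)$ bounds the probability of this event by $e^{-1/(32\kappa)}$. Hence $\mathsf M_{\theta'}(E)\le2\mathsf M_\theta(E)+e^{-1/(32\kappa)}$ for every measurable $E$. Apply this to the section at $\theta$ of the set $\{d\mathsf Q'/d\mathsf Q>2\}$, and integrate over $\theta$ and $\theta'$ with respect to $\mathsf P\otimes\mathsf P$.
\end{proof}

By (iv), a feature remains concealed if its lifetime times its squared weight bound is small. Large weights therefore call for short lifetimes. Frequent restarts are affordable for such weights, because the part of $\alpha_t$ above a level $B$ has $L^1$ norm at most $R^2/B$. This leads to the following construction.

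Put $K=\lceil\frac12\log_2T\rceil$, so that $\sqrt T\le2^K\le2\sqrt T$, and let $\mathcal S=\{2^{-2},2^{-3},\dots,2^{-K-2}\}$. For $\eta\in\mathcal S$ the pool forecaster $\mathcal A_\eta$ has layers $l=1,\dots,K$. Layer $l$ divides the horizon into consecutive intervals of length $L_l$, the last one possibly shorter. Each interval gets its own pool of $m$ features, which uses the entropic rule with parameters $B_l,\beta_l,\eta_l$. Here
\[L_l=\lceil l^34^{-l}T\rceil,\qquad B_l=2^{l+1},\qquad\beta_l=4^{-l},\qquad\eta_l=\max\Bigl\{\eta,\frac{2^l}{8\sqrt T}\Bigr\}\le\frac14.\]
Against an oblivious adversary take $\sigma=0$ and $m=\lceil\sqrt T\rceil$. Otherwise take
\[m=\Bigl\lceil\sigma^{-1}\sqrt{640K^3T\ln T}\Bigr\rceil,\qquad\sigma=\begin{cases}T^{-1/4}&\text{in the adaptive case},\\T^{-1/2}&\text{in the strong case}.\end{cases}\]

\begin{lemma}\label{lem:4}
Let $\mathcal L_\eta=\frac12\sum_tg_t^2$ be the loss of $\mathcal A_\eta$. In each of the three cases,
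\[\E R_T^{\mathcal A_\eta}(\mathbf f)\le\frac{9\ln(e+2R)}\eta\,\E P_T+6(1+R)\eta\,\E\mathcal L_\eta+C(1+R)^2\sqrt T.\]
\end{lemma}
\begin{proof}
(1) \emph{Splitting the comparator.} Let $b_0=0$, $b_l=2^l$ for $l\ge1$, and $\alpha_t^l=\Pi_{b_l}(\alpha_t)-\Pi_{b_{l-1}}(\alpha_t)$. The derivative of $\Pi_{b_l}-\Pi_{b_{l-1}}$ is the indicator of $\{s:b_{l-1}<|s|<b_l\}$. On this set $2^l\le2+2|s|$ and $l\le3\ln(e+|s|)$. Integration in $s$ gives the pointwise bounds
\begin{gather}
|\alpha_t^l|\le2^l,\qquad\sum_{l=1}^K|\alpha_t^l|\le|\alpha_t|,\qquad\sum_{l=1}^K2^l|\alpha_t^l|\le2|\alpha_t|+\alpha_t^2,\qquad\Bigl|\alpha_t-\sum_{l=1}^K\alpha_t^l\Bigr|\le\frac{\alpha_t^2}{\sqrt T},\label{eq:layers}\\
\sum_{l=1}^Kl\,|\alpha_{t+1}^l-\alpha_t^l|\le3|\alpha_{t+1}-\alpha_t|\ln(e+|\alpha_t|+|\alpha_{t+1}|).\nonumber
\end{gather}
(In \eqref{eq:layers} the symbol $\alpha_t^2$ on the right-hand sides is the square of $\alpha_t$.) The function $\ln^2$ is concave on $[e,\infty)$. So the Cauchy-Schwarz and Jensen inequalities give, for norms in $L^1(\mathsf P)$,
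\begin{equation}\label{eq:layers2}
\sum_l2^l(\beta_l+\|\alpha_t^l\|_1)\le(1+R)^2,\qquad\sum_ll\,\|\alpha_{t+1}^l-\alpha_t^l\|_1\le3\ln(e+2R)\|f_{t+1}-f_t\|_{\mathcal H}.
\end{equation}
For a feature $\theta_j$ of layer $l$ and $t\in I_j$ put $u_{t,j}=r_j\alpha_t^l(\theta_j)$. Here $r_j=1$ in the oblivious case, and otherwise $r_j$ comes from Lemma~\ref{lem:3}. Then $|u_{t,j}|\le B_l$.

(2) \emph{Bounding $\E G$.} Inequality \eqref{eq:ent} holds on every path, so it applies to these comparators, with $\ln(1+B_l/\beta_l)=\ln(1+2\cdot8^l)\le3l$. We take expectations using Lemma~\ref{lem:3}(i), or the fact that $\alpha_t$ is deterministic in the oblivious case.

Layer $l$ has at most $1+4^l/l^3$ pools, and $\|\alpha_t^l\|_1\le2^{-l}(1+R)^2$. Thus the terminal values in $V(u)$ contribute at most
\[\sum_l\Bigl(1+\frac{4^l}{l^3}\Bigr)\frac{24l\sqrt T}{2^l}\cdot\frac{(1+R)^2}{2^l}\le C(1+R)^2\sqrt T.\]
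By \eqref{eq:layers2} and $\eta_l\ge\eta$, the increments in $V(u)$ contribute at most $9\ln(e+2R)\,\E P_T/\eta$.

In the last term of \eqref{eq:ent} use $\eta_l\le2^l/(8\sqrt T)+\eta$. By $g_t^2\le4$ and \eqref{eq:layers2}, the first summand contributes at most $(1+R)^2\sqrt T$. The second contributes at most
\begin{equation}\label{eq:stab}
2\eta\sum_{t=1}^T\E\Bigl[g_t^2\Bigl(\frac13+X_t\Bigr)\Bigr],\qquad X_t=\frac1m\sum_j|u_{t,j}|.
\end{equation}
In the adaptive and strong cases, Lemma~\ref{lem:3}(i) with $F=g_t^2|\alpha_t^l|$ gives $\E g_t^2X_t\le R\,\E g_t^2$. In the oblivious case, independence and \eqref{eq:layers} give $\E X_t\le R$ and $\Var X_t\le R^2/m$. As $g_t^2|s|\le2|g_t||s|\le g_t^2+s^2$ for real $s$, we get $\E g_t^2X_t\le(1+R)\E g_t^2+R^2/m$. In all cases \eqref{eq:stab} is at most $6(1+R)\eta\,\E\mathcal L_\eta+R^2\sqrt T$.

(3) \emph{The remaining terms of Lemma~\ref{lem:2}.} Put
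\[e_t=\int\Bigl(\alpha_t(\theta)-\sum_l\alpha_t^l(\theta)\Bigr)\phi(x_t;\theta)\,\mathsf P(d\theta).\]
By \eqref{eq:layers}, $|e_t|\le R^2/\sqrt T$. In the oblivious case $f_t(x_t)-\E v_t=e_t$ and $\Var v_t\le R^2/m$, so \eqref{eq:dec-obl} completes the proof.

In the other cases $T\nu(\sigma)\le2\sqrt T$. Since $4^l\le4T$, we have $L_l\le5l^34^{-l}T$ and $L_lB_l^2\le20K^3T$. Hence Lemma~\ref{lem:3}(iv) applies with $\kappa=1/(32\ln T)$ and gives $\delta_j\le1/T$. For a feature $\theta_j$ of layer $l$ let
\[F_j(Z,\theta)=\sum_{t\in I_j}g_t\alpha_t^l(\theta)\phi(x_t;\theta),\qquad|F_j|\le2^{l+1}|I_j|.\]
The intervals of each layer partition the horizon, so Lemma~\ref{lem:3}(ii) yields
\begin{align*}
\E\sum_tg_t(v_t-f_t(x_t))&=\frac1m\sum_j\bigl(\E[r_jF_j(Z,\theta_j)]-\Ebar F_j\bigr)-\E\sum_tg_te_t\\
&\le\sum_{l=1}^K2^{l+1}+2R^2\sqrt T\le(8+2R^2)\sqrt T.
\end{align*}
Now apply \eqref{eq:dec-ad}.
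\end{proof}

\begin{theorem}\label{th:1}
Let H-MD-R be the exponentially weighted average of the hints and of independently randomized forecasters $\mathcal A_\eta$, $\eta\in\mathcal S$. For every feature map $\phi$ with values in $[-1,1]$, each of the three adversaries (with the corresponding $m$ and $\sigma$), and all comparators with $\|f_t\|_{\mathcal H}\le R$,
\begin{equation}\label{eq:main}
\E R_T(\mathbf f)\le C\Bigl(\sqrt{(1+R)\ln(e+R)\;\E P_T\;\E\Delta_{1:T}^2}+(1+R)^2\sqrt T\Bigr).
\end{equation}
The algorithm does not use $R$, $P_T$ or $\Delta_{1:T}^2$. The number of operations per round, and the number of stored features and weights, are $O(\sqrt T\ln^2T)$ in the oblivious case, $O(T^{3/4}\ln^4T)$ in the adaptive case, and $O(T\ln^4T)$ in the strong case.
\end{theorem}
\begin{proof}
(1) \emph{Reduction to one expert.} Fix $\eta$. In the adaptive and strong cases, append the features and noise of all other experts to the seed $\omega$. The aggregated prediction in round $t$ is then a function of this seed and of the predictions of $\mathcal A_\eta$ up to round $t$. So $\mathcal A_\eta$ faces an adversary of the same type, and Lemma~\ref{lem:4} applies. By \eqref{eq:ewa}, aggregation costs $4\ln(K+2)\le C\sqrt T$. It suffices to find one expert that satisfies \eqref{eq:main}. Put
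\[A=9\ln(e+2R)\,\E P_T,\qquad\Gamma=6(1+R),\qquad H=\tfrac12\E\Delta_{1:T}^2\le2T,\]
and let $\overline L$ be the expected loss of $\mathbf f$.

(2) \emph{Cases settled by the hints.} The hint expert has expected regret $H-\overline L\le H$. This suffices if $\overline L\ge H$. It also suffices if $\Gamma>2\sqrt T$, since then $H\le\Gamma\sqrt T$, and if $H\le4A\Gamma$, since then $H\le2\sqrt{A\Gamma H}$.

(3) \emph{The remaining case.} Now $\overline L<H$, and both $\eta_*=\sqrt{A/(\Gamma H)}$ and $\min\mathcal S\le1/(4\sqrt T)$ are at most $1/(2\Gamma)$. Let $\eta$ be the largest element of $\mathcal S$ not exceeding $\max\{\eta_*,\min\mathcal S\}$. Then $\Gamma\eta\le1/2$ and $\eta_*/2\le\eta\le\eta_*+1/(4\sqrt T)$. Substituting $\E\mathcal L_\eta\le\E R_T^{\mathcal A_\eta}(\mathbf f)+H$ in Lemma~\ref{lem:4} and rearranging, we obtain
\[\E R_T^{\mathcal A_\eta}(\mathbf f)\le\frac{2A}\eta+2\Gamma\eta H+2C(1+R)^2\sqrt T\le6\sqrt{A\Gamma H}+\Gamma\sqrt T+2C(1+R)^2\sqrt T.\]

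(4) \emph{Complexity.} In each round $K(K+1)$ pools are in use. A pool is drawn when its interval begins and discarded when it ends, and it takes $O(m)$ operations per round. The cost is $O(m\ln^2T)$, which gives the stated orders.
\end{proof}

\begin{remark}\label{rem:1}
Since $P_T\le2RT$ and $\Delta_{1:T}^2\le4T$, for fixed $R$ the bound \eqref{eq:new} is never of larger order than \eqref{eq:old}. The ratio of their first terms is $(P_T\Delta_{1:T}^2/T^2)^{1/6}$. If $|\phi|\le a$ and $|y_t|\le Y$, apply Theorem~\ref{th:1} to $\phi/a$ and $y_t/Y$. This replaces $R$, $P_T$, $\Delta_{1:T}^2$ by $aR/Y$, $aP_T/Y$, $\Delta_{1:T}^2/Y^2$ and multiplies the bound by $Y^2$.

Unlike H-VAW-D, the rescaled algorithm uses $Y$. If we only know that $Y\le T$, we can run one copy for each guess $2^i$, $0\le i\le\lceil\log_2T\rceil$, with labels and hints clipped to that guess. As in \cite{Rokhlin2025}, the copies can be combined by the VAW forecaster, which does not use $Y$. Their predictions are bounded by $2T$, so by \cite[Theorem~11.8]{Cesa2006} this adds $O(1+Y^2\ln^2T)$ to the regret of the copy with the smallest valid guess. The cost grows by a factor $O(\ln T)$.
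\end{remark}

We next limit the total number of features. An \emph{$m$-feature forecaster} is any randomized algorithm that draws features $\theta_1,\dots,\theta_m$ and, in round $t$, has access to the inputs only through the values $\phi(x_s;\theta_j)$, $s\le t$, $j\le m$. Its time and memory are unrestricted, and it may know $\phi$ and $\mathsf P$. Put
\[\varepsilon(m)=\begin{cases}1/m&\text{for an oblivious adversary},\\(\sqrt T/m)^{2/3}&\text{for an adaptive adversary},\\(\sqrt T/m)^{1/2}&\text{for a strong adversary}.\end{cases}\]
In the next proof the negative term in \eqref{eq:quad} pays for the information disclosed about the features. This is why no logarithm appears.

\begin{theorem}\label{th:2}
For each of the three adversaries and every $m\ge1$ there is an $m$-feature forecaster, with $O(m)$ operations per round, such that for every feature map with values in $[-1,1]$ and all comparators with $\|f_t\|_{\mathcal H}\le R$,
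\[\E R_T(\mathbf f)\le C\min\Bigl\{T,\ (1+R)\sqrt{T\,\E P_T}+(1+R)^2\bigl(\sqrt T+T\varepsilon(m)\bigr)\Bigr\}.\]
The forecaster does not use $R$ or $P_T$.
\end{theorem}
\begin{proof}
(1) \emph{One step size.} Consider a single pool of $n$ features, used during the whole game, with the quadratic rule and $\eta\ge\varepsilon(n)$. Take $\sigma=0$, $\sqrt\eta$ and $\eta$ in the oblivious, adaptive and strong cases respectively. We claim that
\begin{equation}\label{eq:single}
\E R_T(\mathbf f)\le\frac{R+\E P_T}\eta+33(1+R)^2\eta T.
\end{equation}
Let $u_{t,j}=r_j\alpha_t(\theta_j)$, with $r_j=1$ in the oblivious case, and let $W_j=\E\sum_tw_{t,j}^2$. From \eqref{eq:quad}, Lemma~\ref{lem:3}(i) and $r_j^2\le2r_j$ we get
\[\E G\le\frac{R+\E P_T}\eta+16(1+2R^2)\eta T-\frac{4\eta}n\sum_{j=1}^nW_j.\]
In the oblivious case $\E v_t=f_t(x_t)$ and $\Var v_t\le R^2/n\le\eta R^2$, so \eqref{eq:single} follows from \eqref{eq:dec-obl}.

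In the other cases $\nu(\sigma)\le2\eta$, and the condition $\eta\ge\varepsilon(n)$ means that $(\eta\sigma n)^2\ge T$. The function $F(Z,\theta)=\sum_tg_t\alpha_t(\theta)\phi(x_t;\theta)$ satisfies $\Ebar F=\E\sum_tg_tf_t(x_t)$ and $\Ebar F^2\le(2RT)^2$. By Lemma~\ref{lem:3}(ii) and (iii),
\[\E\sum_tg_t(v_t-f_t(x_t))-\frac{4\eta}n\sum_jW_j\le\frac1n\sum_j\Bigl(\frac{2RT}{n\sigma}\sqrt{W_j}-4\eta W_j\Bigr)\le\frac{R^2T^2}{4\eta n^2\sigma^2}\le\frac{R^2\eta T}4.\]
Together with \eqref{eq:dec-ad}, this proves \eqref{eq:single}.

(2) \emph{Dividing the features among step sizes.} Since $T\varepsilon(T^2)\le\sqrt T$, we may discard features and assume that $m\le T^2$. For $1\le i\le\lfloor\log_2m\rfloor$ run the forecaster of step (1) with its own $n_i=\lfloor2^{-i}m\rfloor$ features and with $\eta_i=2^{i+1}\varepsilon(m)$. Then $\sum_in_i\le m$. Also $n_i\ge2^{-i-1}m$, which implies $\eta_i\ge\varepsilon(n_i)$. Aggregate these forecasters and the zero predictor by exponential weights. By \eqref{eq:ewa} this costs at most $C\sqrt T$. As in the proof of Theorem~\ref{th:1}, each expert faces an adversary of the original type. Put
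\[\eta_*=\max\Bigl\{4\varepsilon(m),\ \frac1{1+R}\sqrt{\frac{R+\E P_T}T}\Bigr\}.\]
The zero predictor has regret at most $T/2$. This gives the bound $CT$ and settles the case $\eta_*>1$. If $\eta_*\le1$, then $m\ge4$, the smallest step size is $4\varepsilon(m)$, and the largest is at least $m\varepsilon(m)\ge1$. So some $\eta_i$ lies in $[\eta_*,2\eta_*]$. For this expert the right side of \eqref{eq:single} is at most $67(1+R)^2\eta_*T$, as required.
\end{proof}

All lower bounds use one kernel. Let $\mathsf P$ be the Lebesgue measure on $\Theta=[0,1)$, let $\mathcal X$ be the set of step functions $x:[0,1)\to\{-1,0,1\}$, and put
\begin{equation}\label{eq:kernel}
\phi(x;\theta)=x(\theta),\qquad k(x,x')=\int_0^1x(\theta)x'(\theta)\,d\theta.
\end{equation}
For $0<p\le1$ the function $f^{(p)}=p^{-1/2}k(\cdot,\mathbf 1_{[0,p)})$ has norm one. All hints will be zero.

The following strategy looks for the features that lie in $[0,p)$ and makes the inputs vanish on them. It has parameters $p$, $\lambda>0$ and $\tau>0$. Divide $[0,p)$ into $N\ge4pm$ equal cells, and give cell $i$ the initial score $s_{0,i}=0$. In round $t$:
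\begin{itemize}
\item The set of active cells is $A_t=\{i:s_{t-1,i}<\tau\}$.
\item Draw $\mu_t$ uniformly from $[-1,1]$. Given $\mu_t$, draw independent signs $\chi_{t,1},\dots,\chi_{t,N}$ with mean $\mu_t$. Let $x_t$ equal $\chi_{t,i}$ on each active cell $i$, and zero elsewhere.
\item After seeing $\widehat y_t$, put $\zeta_t=\Pi_1(\widehat y_t/\lambda)$ and $s_{t,i}=s_{t-1,i}+\mathbf 1_{\{i\in A_t\}}\zeta_t(\chi_{t,i}-\mu_t)$.
\end{itemize}
Note that $f^{(p)}(x_t)=\sqrt p\,\overline x_t$, where $\overline x_t=N^{-1}\sum_{i\in A_t}\chi_{t,i}\in[-1,1]$.

\begin{lemma}\label{lem:5}
Let an $m$-feature forecaster receive these inputs, and let $y_t$ be any function of $(\mu_t,x_t,\widehat y_t)$. Put $W=\E\sum_t\zeta_t^2$. Then
\[\E\sum_{t=1}^T\mu_t\zeta_t\le\frac{pm(\tau+2)}2,\qquad\E\sum_{t=1}^T\mu_t\overline x_t\ge\frac T3\Bigl(\frac34-\frac W{\tau^2}\Bigr).\]
\end{lemma}
\begin{proof}
Let $S$ be the set of cells that contain a feature, so that $\E|S|\le pm$. Let $\mathcal F_t$ be generated by all the randomness of the forecaster, including its features, and by the draws of the adversary up to round $t$. Given $\mathcal F_{t-1}$, the variable $\zeta_t$ is a function of the signs $\chi_{t,i}$, $i\in S\cap A_t$. Hence $Q(\mu)=\E[\zeta_t\mid\mathcal F_{t-1},\mu_t=\mu]$ is a polynomial in $\mu$. For $\chi=\pm1$ we have $\partial_\mu\ln(1+\chi\mu)=(\chi-\mu)/(1-\mu^2)$, and therefore
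\[(1-\mu^2)Q'(\mu)=\E\Bigl[\zeta_t\sum_{i\in S\cap A_t}(\chi_{t,i}-\mu)\Bigm|\mathcal F_{t-1},\mu_t=\mu\Bigr].\]
Integration by parts gives $\int_{-1}^1(1-\mu^2)Q'(\mu)\,d\mu=2\int_{-1}^1\mu Q(\mu)\,d\mu$. Summing over $t$, we obtain
\[2\,\E\sum_t\mu_t\zeta_t=\E\sum_{i\in S}s_{T,i}.\]
A score changes by at most $2$ per round and is frozen once it reaches $\tau$. So $s_{T,i}\le\tau+2$, and the first inequality follows.

For $i\notin S$, the sign $\chi_{t,i}$ is independent of $\zeta_t$ given $\mathcal F_{t-1}$ and $\mu_t$. Thus $\mathbf 1_{\{i\notin S\}}s_{t,i}$ is a martingale whose second moment is at most $W$. A cell that is ever inactive has $s_{T,i}\ge\tau$. By Chebyshev's inequality, the event $\{i\notin S,\ i\notin A_t\}$ has probability at most $W/\tau^2$. Since $\E|S|\le N/4$, we get $\E|A_t|/N\ge3/4-W/\tau^2$. Finally, $\E[\mu_t\overline x_t\mid\mathcal F_{t-1}]=|A_t|/(3N)$.
\end{proof}

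\begin{theorem}\label{th:3}
Consider the feature map \eqref{eq:kernel}, and let $m\ge1$, $P\ge0$. For every $m$-feature forecaster and each of the three types of adversary, there is an adversary of that type with $\|f_t\|_{\mathcal H}\le1$ and $P_T\le P$ such that
\[\E R_T(\mathbf f)\ge c\min\bigl\{T,\ \sqrt{T(1+P)}+T\varepsilon(m)\bigr\},\]
where $c>0$ is an absolute constant. Together with Theorem~\ref{th:2}, this proves \eqref{eq:minimax}.
\end{theorem}
\begin{proof}
It suffices to prove the lower bounds $c\min\{T,\sqrt{T(1+P)}\}$ and $c\epsilon T$ separately, where $\epsilon=\min\{1,\varepsilon(m)\}$. For the second one we use the constant comparator $f^{(p)}$. In steps (1) and (2) the data are random but independent of the forecaster, so some fixed realization gives the same bound.

(1) \emph{The path length term.} We repeat the usual static argument (cf.\ \cite{Vovk2006}) on blocks, as in \cite{Zhang2018}. Take $J=\min\{T,1+\lfloor P/2\rfloor\}$ blocks of length $n=\lfloor T/J\rfloor$. Let the inputs be distinct Rademacher functions, which are orthonormal, and let the labels be independent uniform signs. On a block $I$ use the comparator $n^{-1/2}\sum_{s\in I}y_sk(\cdot,x_s)$, which has norm one. In the leftover rounds put $x_t=0$, $y_t=0$ and keep the last comparator. Then $P_T\le2(J-1)\le P$. In each round of a block the forecaster loses at least $1/2$ in expectation, while the comparator loses $\frac12(1-n^{-1/2})^2\le\frac12-\frac12n^{-1/2}$. The expected regret is at least $J\sqrt n/2\ge\sqrt{JT/8}$, and $J\ge\min\{T,(1+P)/3\}$.

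(2) \emph{Oblivious adversary.} Let $p=1/(2m)$ and $x_t=\chi_t\mathbf 1_{[0,p)}$ with independent uniform signs $\chi_t$, and let $y_t=f^{(p)}(x_t)=\chi_t\sqrt p$. The comparator has zero loss. With probability at least $1/2$ no feature lies in $[0,p)$, and on this event $\widehat y_t$ is independent of $\chi_t$. The expected regret is at least $pT/4=T/(8m)$.

(3) \emph{Adaptive adversary.} By step (1) we may assume that $\epsilon T\ge1$. Use the strategy of Lemma~\ref{lem:5} with
\[y_t=\mu_t,\qquad\lambda=1,\qquad\sqrt p=\epsilon/16,\qquad\tau^2=\sqrt p\,T.\]
Clipping does not increase the loss, so the regret in round $t$ is at least
\[\tfrac12(\zeta_t-\mu_t)^2-\tfrac12(\sqrt p\,\overline x_t-\mu_t)^2\ge\tfrac12\zeta_t^2-\mu_t\zeta_t+\sqrt p\,\mu_t\overline x_t-\tfrac p2.\]
By Lemma~\ref{lem:5} and the choice of $\tau$,
\[\E R_T(\mathbf f)\ge\frac W2-\frac W3+\frac{\sqrt p\,T}4-\frac{pT}2-\frac{pm\tau}2-pm.\]
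We have $\tau=\sqrt{\epsilon T}/4$. Also $m\le\sqrt T\epsilon^{-3/2}$, so $pm\le\sqrt{\epsilon T}/256$. Hence
\[\E R_T(\mathbf f)\ge\epsilon T\Bigl(\frac1{64}-\frac1{512}-\frac1{2048}-\frac1{256}\Bigr)\ge\frac{\epsilon T}{128}.\]

(4) \emph{Strong adversary.} Use the same strategy with $\lambda=\sqrt p=\epsilon/16$ and $\tau=2\sqrt T$. Let $y_t=1$ if $f^{(p)}(x_t)\ge\widehat y_t$, and $y_t=-1$ otherwise. By convexity and $|f^{(p)}(x_t)|\le1/2$, the regret in round $t$ is at least
\[\bigl(y_t-f^{(p)}(x_t)\bigr)\bigl(f^{(p)}(x_t)-\widehat y_t\bigr)\ge\frac12|f^{(p)}(x_t)-\widehat y_t|\ge\frac{\sqrt p}2|\overline x_t-\zeta_t|\ge\frac{\sqrt p}2\mu_t(\overline x_t-\zeta_t).\]
Now $W\le T$, $pm\le\sqrt T/256$ and $\tau+2\le4\sqrt T$. Lemma~\ref{lem:5} gives
\[\E R_T(\mathbf f)\ge\frac\epsilon{32}\Bigl(\frac T6-\frac T{128}\Bigr)\ge\frac{\epsilon T}{256}.\qedhere\]
\end{proof}

\begin{remark}
H-VAW-D draws at most $\sum_{j=0}^K2^j\le4\sqrt T$ features. By step (3), for the kernel \eqref{eq:kernel} an adaptive adversary forces it to have regret $\Omega(T)$ against a fixed function of norm one. So obliviousness is essential in \eqref{eq:old}. Theorem~\ref{th:1} is consistent with Theorem~\ref{th:3} because H-MD-R renews its features: it draws many of them over the whole game, but keeps few at any one time. Step (1) applies to all forecasters, including those that evaluate the kernel exactly. Thus, among bounds of the form considered in \cite{Rokhlin2025}, valid for all bounded feature maps, the optimal order is $\sqrt{T(1+P_T)}$.
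\end{remark}

\section{Conclusion}\label{sec:4}
We have shown that random features attain the optimal dynamic regret $O(\sqrt{T(1+P_T)})$ for every bounded feature map, at a cost per round that is sublinear in $T$ even when the data depend on past predictions. We have also determined, up to absolute constants, how the minimax regret depends on the total number of features for each of the three adversaries.

Several questions remain. Our lower bounds count features and not operations, so we do not know whether the costs $T^{3/4}$ and $T$ in Theorem~\ref{th:1} can be lowered. The lower bounds also use a kernel with a very rich input space. It would be useful to find the corresponding rates for Fourier features on $\mathbb R^d$ as a function of $d$. Finally, our adversaries see only the predictions, and the case in which the features themselves are public is not covered.

\end{document}
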